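# Necessary and sufficient constraint qualifications for Lagrange-type duality in DC programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine exactly when the Lagrange-type duality formula of Harada and Kuroiwa holds for every real-valued DC objective function on $\mathbb R^n$. The constraints form a consistent, possibly infinite, system $f_i-g_i\le0$, where $f_i$ is proper, lower semicontinuous and convex, and $g_i$ is real-valued and convex. We give one condition on the constraints which is necessary and sufficient for equality of the optimal values, and another which is necessary and sufficient for attainment of the suprema over the multipliers. Together they are strictly weaker than the previous closedness condition, and they yield the same conclusion. We also characterize when equality of the values, without attainment, follows from the functions $g_i$ alone (for finite systems), and when it follows from the feasible set alone. For example, if finitely many constraints are merged into one inequality, a single strictly convex $g_i$ suffices.

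**MSC:** 90C26; 90C46; 49N15

**Keywords:** DC programming; Lagrange-type duality; constraint qualification; duality gap; direction of recession

## 1 Introduction

A constraint qualification is a hypothesis on the constraints which makes a duality theorem true for all objective functions. In convex programming the weakest such hypothesis is known. For a consistent system $\{f_i\le0,\ i=1,\dots,m\}$ of real-valued convex functions, Lagrange duality with attained multipliers holds for all real-valued convex objectives exactly when $\operatorname{cone}\operatorname{co}\bigcup_i\operatorname{epi}f_i^*+\{0\}\times[0,+\infty)$ is closed. This is the Farkas-Minkowski property; see [1].

We study the corresponding question for the DC (difference of convex functions) problem

$$\text{minimize } f_0(x)-g_0(x)\quad\text{subject to } f_i(x)-g_i(x)\le0,\quad i\in T. \tag{P}$$

Its Lagrange-type dual is obtained by replacing each $g_i$ with an affine minorant, dualizing the resulting convex problem, and minimizing over the minorants. Martínez-Legaz and Volle [2] proved a duality theorem under Slater-type conditions, and Harada and Kuroiwa [3] proved one under the Farkas-Minkowski property of the convex subproblems. In [4], Harada and Kuroiwa merged a group of constraints into one equivalent DC inequality. They obtained a closedness condition for each choice of the group, and showed that the conditions for the two extreme choices are independent. Murakami, Sumida and Kuroiwa [5] extended [2, 3] to arbitrary index sets, with all functions extended real-valued. For related DC problems, characterizations of duality by conditions that also involve the objective are given in [6–8]. For convex programs, zero duality gaps are characterized in [9, 10].

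Our aim is to replace the closedness condition of [4] by a necessary and sufficient one, for real-valued objectives and real-valued $g_i$. The starting point is that the convex subproblems may have duality gaps without harming the DC formula. It is enough that their asymptotic solutions approach the feasible set of (P), which may be much larger than their own feasible sets. We prove three results.

- Theorem 3 characterizes equality of the values for all objectives and, separately, attainment for all objectives. Example 1 shows that it strictly improves the main theorem of [4], with the same conclusion.
- Theorem 4 characterizes the finite families $(g_i)$ for which the values agree whatever the $f_i$ and the objective are, provided (P) is feasible.
- Theorem 5 characterizes the nonempty closed sets for which the values agree whatever DC system describes the set and whatever the objective is. It is a DC counterpart of the generalized Clark-Duffin theorem of Ernst and Volle [10].

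Theorems 4 and 5 do not assert attainment, and Proposition 1 shows that they cannot.

We describe asymptotic solutions by successive directions of recession. This device comes from convex analysis: see the projections of Abrams [11], the facial reduction of Borwein and Wolkowicz [12], and the astral points and reductions of Dudík, Schapire and Telgarsky [13]. Lemma 2 is an argument of that kind. Our constructions of gaps start from the function in Duffin's classical example.

Section 2 fixes notation and recalls the facts we need. Section 3 contains the theorems, their proofs and two examples. Section 4 summarizes the results, and the Appendix proves four lemmas.

## 2 Notations and preliminaries

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and $\mathbb R_+=[0,+\infty)$. The symbols $\operatorname{cl}$, $\operatorname{co}$, $\operatorname{cone}$, $\operatorname{dom}$, $\operatorname{epi}$, $f^*$ and $\partial f$ have their usual meanings, and $\delta_A$ is the indicator function of $A$.

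Let $f$ be proper, lower semicontinuous (lsc) and convex. Its recession function is $f^\infty(d)=\lim_{t\to\infty}f(x+td)/t$, where $x\in\operatorname{dom}f$ is arbitrary. A vector $d\ne0$ is a *direction of recession* of $f$ if $t\mapsto f(x+td)$ is nonincreasing for all $x$. This holds whenever $f$ is bounded above on a sequence $x^\nu$ with $|x^\nu|\to\infty$ and $x^\nu/|x^\nu|\to d$; see [14, Section 8].

If $f$ is real-valued and convex and $\psi$ is proper and convex, Fenchel's duality theorem [14, Theorem 31.1] gives

$$\inf_x\{f(x)+\psi(x)\}=\max_{(a,\beta)\in\operatorname{epi}\psi^*}\ \inf_x\{f(x)+\langle x,a\rangle-\beta\}. \tag{1}$$

Here and below, a supremum all of whose terms equal $-\infty$ counts as attained.

For $K\subseteq\mathbb R^n\times\mathbb R$, put

$$\operatorname{Sol}K=\{x\mid\langle x,a\rangle\le\beta\ \text{ for all }(a,\beta)\in K\},\qquad v(f,K)=\sup_{(a,\beta)\in K}\inf_x\{f(x)+\langle x,a\rangle-\beta\}.$$

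We call $K$ a *consistent cone* if it is a convex cone containing $\{0\}\times\mathbb R_+$ and $\operatorname{Sol}K\ne\emptyset$. For such a cone, the generalized Farkas lemma [15, Chapter 3] states that

$$\operatorname{cl}K=\{(a,\beta)\mid\langle x,a\rangle\le\beta\ \text{ for all }x\in\operatorname{Sol}K\}=\operatorname{epi}\delta^*_{\operatorname{Sol}K}. \tag{2}$$

A *flag* is an orthonormal tuple $\mathbf d=(d_1,\dots,d_k)$ in $\mathbb R^n$, where $0\le k\le n$. The empty flag is allowed. We put

$$K^{\mathbf d}=\{(a,\beta)\in K\mid\langle d_1,a\rangle=\dots=\langle d_k,a\rangle=0\}.$$

If $K$ is a consistent cone, so is $K^{\mathbf d}$. We call $\mathbf d$ a *recession flag* of $K$ if, for every $(a,\beta)\in K\setminus K^{\mathbf d}$, the first nonzero number among $\langle d_1,a\rangle,\dots,\langle d_k,a\rangle$ is negative.

For a function $u$ on $\mathbb R^n$ and a flag $\mathbf d$, define

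$$u^{(0)}=u,\qquad u^{(j)}(x)=\liminf_{t\to\infty}u^{(j-1)}(x+td_j),\qquad u_{\mathbf d}=u^{(k)}.$$

Let $f$ be real-valued and convex. We call $\mathbf d$ a *descent flag* of $f$ if, for $j=1,\dots,k$, the function $f^{(j-1)}$ is real-valued and has $d_j$ as a direction of recession. In this case, induction gives

$$f^{(j)}(x)=\inf\{f(x+w)\mid w\in\operatorname{span}(d_1,\dots,d_j)\}. \tag{3}$$

Thus each $f^{(j)}$ is convex, and $f_{\mathbf d}$ is either real-valued, hence continuous, or identically $-\infty$.

We also need the following theorem of the alternative.

**Theorem 1** (Rockafellar, [14, Theorem 21.3]) *Let $\{u_i\}$ be any family of proper lsc convex functions on $\mathbb R^n$, and let $C$ be a nonempty closed convex set. Suppose that $C$ and all the $u_i$ have no common direction of recession. If no $x\in C$ satisfies $u_i(x)\le0$ for all $i$, then there are $\varepsilon>0$ and $\lambda_i\ge0$, only finitely many nonzero, such that $\sum_i\lambda_iu_i\ge\varepsilon$ on $C$.*

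## 3 Main results

Throughout, $T$ is a nonempty index set with $0\notin T$. For $i\in T$, the function $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lsc and convex, and $g_i:\mathbb R^n\to\mathbb R$ is convex. The feasible set

$$S=\{x\mid f_i(x)-g_i(x)\le0\ \text{ for all }i\in T\}$$

is closed, and we assume that it is nonempty. An *objective* is a pair of convex functions $f_0,g_0:\mathbb R^n\to\mathbb R$. The infimum in (P) is denoted by $\operatorname{Val}(\mathrm P)$.

Let $\mathcal P$ be a partition of $T$ into finite blocks, and let $J(i)$ be the block containing $i$. The blocks are the groups of constraints to be merged. Put

$$X=\bigcap_{i\in T}\operatorname{dom}f_i,\qquad Y=\bigcup_{z\in S}\prod_{i\in T}\partial g_i(z).$$

A *base point* of $y\in Y$ is a point $z\in S$ with $y_i\in\partial g_i(z)$ for all $i$. Let $\Lambda$ be the set of finitely supported families $(\lambda_i)_{i\in T}$ in $\mathbb R_+$. For $y\in Y$ and $\lambda\in\Lambda$, define

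$$b_i^y=g_i-\langle\cdot,y_i\rangle+g_i^*(y_i),\qquad \varphi_i^y=f_i-g_i+\sum_{j\in J(i)}b_j^y,\qquad \psi_\lambda^y=\delta_X+\sum_{\lambda_i>0}\lambda_i\varphi_i^y.$$

Each $b_i^y$ is nonnegative and vanishes at the base points of $y$. Each $\varphi_i^y$ is proper, lsc and convex, because $b_i^y-g_i$ is affine. The term $\delta_X$ expresses the convention $0\cdot(+\infty)=+\infty$ used in [5].

Given an objective, let $D_0$ be any set with $\bigcup_{z\in S}\partial g_0(z)\subseteq D_0\subseteq\operatorname{dom}g_0^*$. Points outside $\operatorname{dom}g_0^*$ would only contribute the value $+\infty$ below. Put $p_{y_0}=f_0-\langle\cdot,y_0\rangle+g_0^*(y_0)$ and

$$\operatorname{Val}(\mathrm D_{\mathcal P})=\inf_{(y_0,y)\in D_0\times Y}\ \sup_{\lambda\in\Lambda}\ \inf_{x\in\mathbb R^n}\{p_{y_0}(x)+\psi_\lambda^y(x)\}. \tag{4}$$

We say that *attainment holds* if the supremum over $\lambda$ is attained for every $(y_0,y)\in D_0\times Y$. Finally, let

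$$K_y=\bigcup_{\lambda\in\Lambda}\operatorname{epi}(\psi_\lambda^y)^*=\{(a,\beta)\mid\langle\cdot,a\rangle-\beta\le\psi_\lambda^y\ \text{ for some }\lambda\in\Lambda\}.$$

To compare with [4], suppose that $T=\{1,\dots,m\}$, that all $f_i$ are real-valued, and that $\mathcal P$ consists of one block $I$ and singletons. For $\hat y=\sum_{j\in I}y_j$, evaluation at a base point gives $(\sum_{j\in I}g_j)^*(\hat y)=\sum_{j\in I}g_j^*(y_j)$. Hence (4) is the dual problem of [4, Theorem 4], with $\hat\lambda=\sum_{i\in I}\lambda_i$. The sum rule for conjugates gives

$$K_y=\operatorname{cone}\operatorname{co}\bigcup_{i\in T}\Big(\operatorname{epi}f_i^*+\sum_{j\in J(i)\setminus\{i\}}\operatorname{epi}g_j^*-\sum_{j\in J(i)}\big(y_j,g_j^*(y_j)\big)\Big)+\{0\}\times\mathbb R_+,$$

which is the cone in condition (10) of [4]. The previous result therefore reads as follows.

**Theorem 2** (Harada, Kuroiwa, [4, Theorem 4]) *Let $T$ be finite, let all $f_i$ be real-valued, and let $\mathcal P$ have at most one block that is not a singleton. If $K_y$ is closed for each $y\in Y$, then for every objective*

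$$\operatorname{Val}(\mathrm P)=\inf_{(y_0,y)\in D_0\times Y}\ \max_{\lambda\in\Lambda}\ \inf_{x\in\mathbb R^n}\{p_{y_0}(x)+\psi_\lambda^y(x)\}. \tag{5}$$

Put $\rho=\min\{1,\operatorname{dist}(\cdot,S)\}$ and $S_{\mathbf d}=\{x\mid\rho_{\mathbf d}(x)=0\}$. Thus $x\in S_{\mathbf d}$ means

$$\liminf_{t_k\to\infty}\cdots\liminf_{t_1\to\infty}\operatorname{dist}(x+t_1d_1+\dots+t_kd_k,\,S)=0.$$

We introduce two conditions. Each is required for every $y\in Y$ and every recession flag $\mathbf d$ of $K_y$.

**(Q1)** $\operatorname{Sol}K_y^{\mathbf d}\subseteq S_{\mathbf d}$.

**(Q2)** If $(a,\beta)\in\operatorname{cl}(K_y^{\mathbf d})$ and $\langle x,a\rangle=\beta$ for some $x\in\operatorname{Sol}K_y^{\mathbf d}$, then $(a,\beta)\in K_y$.

For the empty flag, (Q1) is automatic, and (Q2) is the locally Farkas-Minkowski property [15] of the linear system given by $K_y$. Our main result is the following.

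**Theorem 3** *Fix the constraint system and the partition $\mathcal P$.*

(i) *$\operatorname{Val}(\mathrm P)=\operatorname{Val}(\mathrm D_{\mathcal P})$ for every objective if and only if* (Q1) *holds.*

(ii) *Attainment holds for every objective if and only if* (Q2) *holds.*

*In particular,* (5) *holds for every objective if and only if* (Q1) *and* (Q2) *hold.*

Next we ask when no constraint qualification is needed for equality of the values. Let $G$ be a real-valued convex function. We call a unit vector $d$ a *flat direction* of $G$ if there are an affine function $\ell\le G$ and points $z,w$ with $w-z\notin\mathbb Rd$ such that

$$G=\ell\ \text{ on }z+\mathbb R_+d,\qquad\lim_{t\to\infty}(G-\ell)(w+td)=0. \tag{6}$$

For a block $J$, write $G_J=\sum_{j\in J}g_j$.

**Theorem 4** *Let $T$ be finite, and fix $\mathcal P$ and the functions $g_i$, $i\in T$. The following are equivalent.*

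(a) *$\operatorname{Val}(\mathrm P)=\operatorname{Val}(\mathrm D_{\mathcal P})$ for all proper lsc convex $f_i$, $i\in T$, with $S\ne\emptyset$, and for every objective.*

(b) *The same holds with the $f_i$ restricted to real-valued convex functions.*

(c) *There is no unit vector $d$ which is a flat direction of some $G_J$, $J\in\mathcal P$, and which satisfies $g_j^\infty(d)<+\infty$ for all $j\in T$ with $J(j)\ne\{j\}$.*

*In particular,* (a) *holds if each block contains an index $j$ for which $g_j$ is strictly convex.*

**Theorem 5** *For a nonempty closed set $S\subseteq\mathbb R^n$, the following are equivalent.*

(a) *$\operatorname{Val}(\mathrm P)=\operatorname{Val}(\mathrm D_{\mathcal P})$ for every constraint system with feasible set $S$, every partition into finite blocks, and every objective.*

(b) *The same holds for systems consisting of one real-valued DC inequality.*

(c) *Whenever $S$ contains a half-line with direction $d$, every half-line with direction $d$ has distance zero from $S$.*

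**Remark 1** If $\mathcal P$ refines $\mathcal Q$, then passing from $\mathcal P$ to $\mathcal Q$ adds nonnegative terms to each $\varphi_i^y$. Together with (7) below, this gives

$$\operatorname{Val}(\mathrm D_{\mathcal P})\le\operatorname{Val}(\mathrm D_{\mathcal Q})\le\operatorname{Val}(\mathrm P).$$

So merging constraints always preserves (Q1), although it can destroy closedness [4, Example 3]. Also, condition (c) of Theorem 5 always holds when $n=1$. Hence the one-dimensional Examples 2 and 3 of [4] have no duality gap for either partition.

The proof of Theorem 3 uses four lemmas.

**Lemma 1** *Let $y\in Y$ have base point $z$. Then $K_y$ is a consistent cone, and*

$$z\in\operatorname{Sol}K_y=\{x\mid\varphi_i^y(x)\le0\ \text{ for all }i\in T\}\subseteq S.$$

*For every real-valued convex $f$ we have $\sup_{\lambda\in\Lambda}\inf(f+\psi_\lambda^y)=v(f,K_y)$. This supremum is attained if and only if the supremum defining $v(f,K_y)$ is attained.*

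**Lemma 2** *Let $K$ be a consistent cone, and let $f$ be real-valued and convex. There are a recession flag $\mathbf d$ of $K$, which is also a descent flag of $f$, and a point $\bar x\in\operatorname{Sol}K^{\mathbf d}$ such that*

$$v(f,K)=f_{\mathbf d}(\bar x)=\min_{x\in\operatorname{Sol}K^{\mathbf d}}f_{\mathbf d}(x).$$

**Lemma 3** *If $\mathbf d$ is a descent flag of a real-valued convex function $f$ and $\bar x\in S_{\mathbf d}$, then $\inf_Sf\le f_{\mathbf d}(\bar x)$.*

**Lemma 4** *Let $\mathbf d$ be a recession flag of a consistent cone $K$, and let $\bar x\in\operatorname{Sol}K^{\mathbf d}\setminus S_{\mathbf d}$. Then there is a nonempty convex set $C$ at positive distance from $S$ such that $\inf_{x\in C}\langle x,a\rangle\le\beta$ for all $(a,\beta)\in K$.*

These lemmas are proved in the Appendix.

*Proof of Theorem 3* Let $z\in S$, $y_0\in\partial g_0(z)$ and $y\in\prod_i\partial g_i(z)$. Then $p_{y_0}(z)+\psi_\lambda^y(z)\le f_0(z)-g_0(z)$ for all $\lambda\in\Lambda$. Hence we always have

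$$\operatorname{Val}(\mathrm D_{\mathcal P})\le\operatorname{Val}(\mathrm P). \tag{7}$$

(i) Assume (Q1). Fix $(y_0,y)\in D_0\times Y$ and put $f=p_{y_0}$, so that $f\ge f_0-g_0$. Take $\mathbf d$ and $\bar x$ from Lemma 2 for $K=K_y$. By (Q1), $\bar x\in S_{\mathbf d}$. Lemma 3 now gives

$$v(f,K_y)=f_{\mathbf d}(\bar x)\ge\inf_Sf\ge\operatorname{Val}(\mathrm P).$$

By Lemma 1, equality holds in (7).

Conversely, suppose that (Q1) fails for some $y$ and $\mathbf d$. Take $C$ from Lemma 4, and let $f_0=\operatorname{dist}(\cdot,C)$ and $g_0=0$. Then $D_0=\{0\}$, $p_0=f_0$ and $\operatorname{Val}(\mathrm P)>0$. Since $f_0$ vanishes on $C$, every $(a,\beta)\in K_y$ satisfies

$$\inf_x\{f_0(x)+\langle x,a\rangle-\beta\}\le\inf_{x\in C}\langle x,a\rangle-\beta\le0.$$

Thus $\operatorname{Val}(\mathrm D_{\mathcal P})\le v(f_0,K_y)\le0$.

(ii) Assume (Q2), and take $f$, $\mathbf d$ and $\bar x$ as in the first part of (i). If $f_{\mathbf d}\equiv-\infty$, then $v(f,K_y)=-\infty$ and attainment is trivial. Otherwise $\bar x$ minimizes the real-valued convex function $f_{\mathbf d}$ on the closed convex set $\operatorname{Sol}K_y^{\mathbf d}$. So there is $a\in-\partial f_{\mathbf d}(\bar x)$ such that

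$$\langle x,a\rangle\le\beta:=\langle\bar x,a\rangle\quad\text{for all }x\in\operatorname{Sol}K_y^{\mathbf d}.$$

By (2), $(a,\beta)\in\operatorname{cl}(K_y^{\mathbf d})$, and then (Q2) gives $(a,\beta)\in K_y$. For every $x$,

$$f(x)+\langle x,a\rangle-\beta\ge f_{\mathbf d}(x)+\langle x-\bar x,a\rangle\ge f_{\mathbf d}(\bar x)=v(f,K_y).$$

Hence $(a,\beta)$ attains $v(f,K_y)$, and Lemma 1 gives attainment in (4).

Conversely, assume attainment for every objective. Let $y\in Y$, let $\mathbf d$ be a recession flag of $K_y$, and let $(\bar a,\bar\beta)\in\operatorname{cl}(K_y^{\mathbf d})$ and $\bar x\in\operatorname{Sol}K_y^{\mathbf d}$ satisfy $\langle\bar x,\bar a\rangle=\bar\beta$. Let $\pi$ be the orthogonal projection onto $E=\{d_1,\dots,d_k\}^\perp$, and note that $\bar a\in E$. Take $g_0=0$ and

$$f_0(x)=\bar\beta-\langle x,\bar a\rangle+\tfrac12|\pi(x-\bar x)|^2.$$

For $(a,\beta)\in K_y$ we compute

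$$\inf_x\{f_0(x)+\langle x,a\rangle-\beta\}=\begin{cases}\langle\bar x,a\rangle-\beta-\frac12|a-\bar a|^2&\text{if }(a,\beta)\in K_y^{\mathbf d},\\-\infty&\text{otherwise.}\end{cases}$$

On $K_y^{\mathbf d}$ we have $\langle\bar x,a\rangle\le\beta$. So the right-hand side is nonpositive, and it can vanish only at $(\bar a,\bar\beta)$. It tends to $0$ as $(a,\beta)\to(\bar a,\bar\beta)$ within $K_y^{\mathbf d}$, so its supremum is $0$. This supremum is attained by Lemma 1. Therefore $(\bar a,\bar\beta)\in K_y$. □

**Remark 2** Suppose that every $K_y$ is closed. Then (Q2) is immediate. By (1) and (2), $v(f,K_y)=\inf_{\operatorname{Sol}K_y}f\ge\inf_Sf$ for all real-valued convex $f$, so (Q1) holds by Theorem 3(i). Thus Theorem 3 contains Theorem 2.

The next two proofs use Duffin's function. For a point $z$ and a unit vector $d$, it is

$$r(x)=|x-z|-\langle x-z,d\rangle. \tag{8}$$

It is convex and nonnegative, and it vanishes exactly on $z+\mathbb R_+d$. Moreover, $r(w+td)\to0$ as $t\to\infty$ for every $w$.

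*Proof of Theorem 4* Clearly (a) implies (b).

(c) ⇒ (a). Suppose that there is a gap. Then there are $y\in Y$, a function $f=p_{y_0}$ and a real number $\alpha$ such that

$$v(f,K_y)<\alpha<\operatorname{Val}(\mathrm P)\le\inf_Sf.$$

Let $z$ be a base point of $y$. For each integer $\nu\ge1$, the point $z$ is a Slater point of the finite system $\varphi_i^y\le1/\nu$ on the convex set $X$. Lagrange duality under Slater's condition gives

$$\inf\{f(x)\mid x\in X,\ \varphi_i^y(x)\le1/\nu\ \text{ for all }i\}=\sup_{\lambda\in\Lambda}\Big(\inf(f+\psi_\lambda^y)-\frac1\nu\sum_i\lambda_i\Big)<\alpha.$$

Choose $x^\nu$ with $f(x^\nu)<\alpha$ and $\varphi_i^y(x^\nu)\le1/\nu$ for all $i$. Any cluster point would lie in $S$ and satisfy $f\le\alpha$, which is impossible. Hence $|x^\nu|\to\infty$.

No $x^\nu$ belongs to $S$. After passing to a subsequence, all $x^\nu$ violate the same constraint, and $x^\nu/|x^\nu|\to d$. Let $J$ be the block of that constraint, and put $B=\sum_{j\in J}b_j^y$. By the definition of $\varphi_i^y$,

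$$0\le B(x^\nu)\le1/\nu.$$

Consequently $d$ is a direction of recession of $f$, of $B$ and of every $\varphi_i^y$. On $z+\mathbb R_+d$ we therefore have $B=0$ and $\varphi_i^y\le0$ for all $i$. In particular, this half-line lies in $S$.

Let $i\ne j$ belong to the same block of $\mathcal P$. Since $f_i$ has an affine minorant, so does $\varphi_i^y-b_j^y$. Hence $b_j^y(z+td)=O(t)$, and so $g_j^\infty(d)<+\infty$. By (c), $d$ is not a flat direction of $G_J$.

Put $\bar B=B_{(d)}$ and $\bar f=f_{(d)}$. Since $G_J-B$ is an affine minorant of $G_J$ and $d$ is not flat, the nonnegative real-valued convex function $\bar B$ vanishes exactly on $z+\mathbb Rd$. Its restriction to the hyperplane $z+d^\perp$ has the unique minimizer $z$, and hence has bounded level sets. Let $\tilde x^\nu$ be the orthogonal projection of $x^\nu$ onto this hyperplane. By (3), $\bar B(\tilde x^\nu)\le B(x^\nu)\to0$, so $\tilde x^\nu\to z$.

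Because $z+\mathbb R_+d\subseteq S$, we have $\bar f(z)\ge\inf_Sf>\alpha$. Thus $\bar f$ is real-valued and continuous. But $\bar f(\tilde x^\nu)\le f(x^\nu)<\alpha$ for all $\nu$, a contradiction.

(b) ⇒ (c). Suppose that $d$ and $J$ violate (c), and take $z,w,\ell$ as in (6) for $G_J$. The slope of $\ell$ lies in $\partial G_J(z)=\sum_{j\in J}\partial g_j(z)$. We can therefore choose $y\in\prod_{i\in T}\partial g_i(z)$ with $\sum_{j\in J}b_j^y=G_J-\ell$. By the growth condition in (c), there is $M>0$ such that

$$M>\sum_{j\in J(i)\setminus\{i\}}(b_j^y)^\infty(d)\quad\text{for all }i\notin J.$$

With $r$ from (8), define

$$f_i=g_i+r\quad(i\in J),\qquad f_i=g_i-b_i^y-M\langle\cdot-z,d\rangle\quad(i\notin J).$$

These functions are real-valued and convex, and those with $i\notin J$ are affine. The feasible set is $S=z+\mathbb R_+d$, so $y\in Y$.

As $t\to\infty$, we have $\varphi_i^y(w+td)\to0$ for $i\in J$, and $\varphi_i^y(w+td)\to-\infty$ for $i\notin J$. Take $f_0=\operatorname{dist}(\cdot,w+\mathbb Rd)$ and $g_0=0$. Then $\inf(f_0+\psi_\lambda^y)\le0$ for all $\lambda$, whereas $\operatorname{Val}(\mathrm P)>0$. So (b) fails.

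Finally, a sum of convex functions with a strictly convex term is not affine on any half-line, so it has no flat direction. □

*Proof of Theorem 5* Clearly (a) implies (b).

(c) ⇒ (a). We verify (Q1). For the empty flag it follows from Lemma 1. Let $\mathbf d$ be a nonempty recession flag of $K_y$, and let $z$ be a base point of $y$. Since $\langle d_1,a\rangle\le0$ for all $(a,\beta)\in K_y$, we have $z+\mathbb R_+d_1\subseteq\operatorname{Sol}K_y\subseteq S$. By (c), $\inf_{t\ge s}\rho(x+td_1)=0$ for all $x$ and $s$. Thus $\rho^{(1)}\equiv0$ and $S_{\mathbf d}=\mathbb R^n$.

(b) ⇒ (c). Suppose that $R=z+\mathbb R_+d\subseteq S$, where $|d|=1$, and that $R'=w+\mathbb R_+d$ has positive distance from $S$. Let $q=r^2$, with $r$ from (8). This function is convex. Outside $R$ it is positive and smooth, with

$$\nabla^2q=2\nabla r\,\nabla r^{\mathsf T}+2r\nabla^2r.$$

For $x\notin R$, the matrix $\nabla^2r(x)$ is positive semidefinite with kernel $\mathbb R(x-z)$, and $\langle\nabla r(x),x-z\rangle=r(x)>0$. Hence $\nabla^2q$ is positive definite outside $R$.

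Choose smooth functions $\chi_\nu\ge0$, $\nu=1,2,\dots$, with compact supports in $\mathbb R^n\setminus S$, such that the sets $\{\chi_\nu>0\}$ cover $\mathbb R^n\setminus S$. By compactness, there are $\varepsilon_\nu>0$ such that, on the support of $\chi_\nu$, we have $\varepsilon_\nu\chi_\nu\le2^{-\nu}q$ and the Hessian of $2^{-\nu}q+\varepsilon_\nu\chi_\nu$ is positive definite. Off that support this function equals $2^{-\nu}q$. It is thus convex near every point, and hence convex. Define

$$f_1=\sum_{\nu=1}^\infty\big(2^{-\nu}q+\varepsilon_\nu\chi_\nu\big),\qquad g_1=q.$$

Then $f_1$ is convex, $q\le f_1\le2q$, and $\{f_1-g_1\le0\}=S$.

Since $0\in\partial q(z)$ and $q^*(0)=0$, we have $0\in Y$ and $\varphi_1^0=f_1$. This function tends to $0$ along $R'$. For $f_0=\operatorname{dist}(\cdot,R')$ and $g_0=0$, we obtain $\operatorname{Val}(\mathrm D_{\mathcal P})\le0<\operatorname{Val}(\mathrm P)$. So (b) fails. □

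Attainment imposes a local restriction on $S$ which no choice of equivalent inequalities can remove.

**Proposition 1** *If* (Q2) *holds, then every nonisolated point of $S$ is an endpoint of a nondegenerate segment contained in $S$.*

*Proof* Let $z$ be a nonisolated point. Choose $z^\nu\in S\setminus\{z\}$ with $t_\nu=|z^\nu-z|\to0$ and $(z^\nu-z)/t_\nu\to e$. Choose $y_i\in\partial g_i(z)$ so that $\langle e,y_i\rangle$ is the directional derivative $g_i'(z;e)$. Since $g_i$ is locally Lipschitz, $b_i^y(z^\nu)=o(t_\nu)$. Hence $\psi_\lambda^y(z^\nu)\le o(t_\nu)$ for each $\lambda\in\Lambda$.

If the required segment does not exist, then $\operatorname{Sol}K_y=\{z\}$ by Lemma 1. By (2) and (Q2) for the empty flag, $(e,\langle z,e\rangle)\in K_y$. This gives $\langle z^\nu-z,e\rangle\le o(t_\nu)$, which contradicts $|e|=1$. □

For instance, let $S$ be the unit sphere and $n\ge2$. By Proposition 1, no DC system describing $S$ satisfies the hypothesis of Theorem 2, and attainment always fails for some objective. By Theorem 5, every such system nevertheless gives the correct dual value for every objective. Adding $|x|^2$ to all $f_i$ and $g_i$ shows that attainment can also fail under condition (c) of Theorem 4.

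The next example shows that Theorem 3 strictly improves Theorem 2 within the setting of [4], with the maximum in (5) retained.

**Example 1** Let $n=2$ and $T=\{1\}$. Put $\ell_s(x)=2s-s^2x_1-x_2$ and

$$f_1(x)=\max_{0\le s\le1}s\,\ell_s(x),\qquad g_1(x)=(x_2-1)^2.$$

The set $S$ is not convex, since it contains $(0,\pm10)$ but not $(0,1)$. We have $f_1\ge0$ and

$$\lim_{x_1\to+\infty}f_1(x_1,x_2)=0\quad\text{for each }x_2. \tag{9}$$

Indeed, $s\ell_s(x)\le\varepsilon(2+|x_2|)$ when $s\le\varepsilon$ and $x_1\ge0$, while $\ell_s(x)<0$ for all $s\in[\varepsilon,1]$ when $x_1$ is large.

If $g_1$ agrees with an affine minorant on a half-line, then the half-line is horizontal and the difference has the form $(x_2-c)^2$. So $g_1$ has no flat direction. By Theorems 4 and 3, (Q1) holds.

Each $y\in Y$ has the form $(0,\eta)$. If $\eta\ne0$, then by (9) the function $\varphi_1^y=f_1-\eta x_2+g_1^*(y)$ takes negative values. Slater's condition holds, so $K_y$ is closed and satisfies (Q2).

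The vector $y=0$ belongs to $Y$, with base point $(1,1)$, and $\varphi_1^0=f_1$. For $0<s\le1$ we have $\ell_s\le f_1/s$, that is,

$$\kappa_s=\big((-s^2,-1),-2s\big)\in K_0.$$

By (9), $K_0$ contains no element $((0,-\mu),\beta)$ with $\mu>0$. Letting $s\to0$, we see that **$K_0$ is not closed**.

We now check (Q2) for $K_0$. The set $\operatorname{Sol}K_0$ is the epigraph of the differentiable convex function equal to $2-x_1$ for $x_1\le1$ and to $1/x_1$ for $x_1\ge1$. Its tangent lines are exactly the lines $\ell_s=0$ with $0<s\le1$. Hence every valid linear inequality that is active at a point of $\operatorname{Sol}K_0$ is a nonnegative multiple of some $\kappa_s$. This proves (Q2) for the empty flag.

The recession cone of $\operatorname{Sol}K_0$ is generated by $(1,0)$ and $(-1,1)$. So each $(a,\beta)\in K_0$ with $a\ne0$ has $a=-\mu(s^2,1)$, where $\mu>0$ and $0<s\le1$. Such a vector is orthogonal to a nonzero element of the recession cone only if $s=1$, and then $\beta\ge-2\mu$. Thus, for a nonempty recession flag $\mathbf d$, the cone $K_0^{\mathbf d}$ is either $\{0\}\times\mathbb R_+$ or $\mathbb R_+\kappa_1+\{0\}\times\mathbb R_+$. Both are closed, so (Q2) holds.

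By Theorem 3, formula (5) holds for every objective, although Theorem 2 does not apply. Moreover, for $f_0(x)=|x_2+1|$ and $g_0=0$, the convex subproblem at $y=0$ has value $1$ and, by (9), dual value $0$. So the formula cannot be obtained by proving that each convex subproblem has zero duality gap.

The last example shows that flags of length $n-1$ are needed in (Q1), and that merging constraints can remove a gap.

**Example 2** Let $n\ge2$, and consider the following system, with all $g_i=0$:

$$\sqrt{x_1^2+x_2^2}-x_2\le0,\qquad x_j^2-x_{j+1}\le0\quad(2\le j\le n-1).$$

Here $Y=\{0\}$, and the only unit direction of recession of $S=\operatorname{Sol}K_0$ is the coordinate vector $e_n$. For $n\ge3$, an affine minorant of $\psi_\lambda^0$ is independent of $x_n$ only if the last multiplier is zero. So $K_0^{(e_n)}$ is the cone of the same system in dimension $n-1$. By induction, the only recession flag of length $k\le n-1$ is $\mathbf d=(e_n,\dots,e_{n-k+1})$.

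If $k\le n-2$ and $x\in\operatorname{Sol}K_0^{\mathbf d}$, then $x$ satisfies the constraints involving only $x_1,\dots,x_{n-k}$. Hence $x+\sum_jt_jd_j\in S$ when $t_k,\dots,t_1$ are taken successively large, and $x\in S_{\mathbf d}$. If $k=n-1$, then $K_0^{\mathbf d}=\{0\}\times\mathbb R_+$ and $\operatorname{Sol}K_0^{\mathbf d}=\mathbb R^n$, whereas $S_{\mathbf d}\subseteq\{x_1=0\}$. Thus (Q1) fails, and no shorter flag detects the failure.

Now append the redundant constraint $0-|x|^2\le0$. For the partition into singletons, the cone at the base point $z=0$ is unchanged, so some objective still has a gap. For the partition with one block, Theorem 4 shows that no objective has a gap.

## 4 Conclusions

For consistent DC systems on $\mathbb R^n$ with real-valued $g_i$, conditions (Q1) and (Q2) together form the weakest constraint qualification under which the formula of [4] holds for all real-valued DC objectives. The first governs the dual value, and the second governs attainment. In contrast with convex programming, closedness of the cones $K_y$ is not necessary, even for one real-valued constraint in the plane.

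Equality of the values is preserved when constraints are merged. Theorem 4, for finite systems, and Theorem 5 determine when this equality is guaranteed by the functions $g_i$ alone or by the feasible set alone. We have not treated extended real-valued objectives or extended real-valued $g_i$, which are allowed in [5].

## Appendix

Here we prove Lemmas 1–4.

*Proof of Lemma 1* We omit the superscript $y$. We have $\psi_0=\delta_X\ge0$, $\psi_{\lambda+\mu}=\psi_\lambda+\psi_\mu$, and $\psi_{t\lambda}=t\psi_\lambda$ for $t>0$. So $K_y$ is a convex cone containing $\{0\}\times\mathbb R_+$.

If $\varphi_i(x)\le0$ for all $i$, then $x\in X$ and $\psi_\lambda(x)\le0$ for all $\lambda$. Hence $x\in\operatorname{Sol}K_y$. If $\varphi_i(x)>0$ for some $i$, then the proper lsc convex function $\varphi_i$ has an affine minorant that is positive at $x$. This minorant defines an element of $K_y$, so $x\notin\operatorname{Sol}K_y$. Since $\varphi_i\ge f_i-g_i$, with equality at $z$, we obtain $z\in\operatorname{Sol}K_y\subseteq S$.

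Finally, apply (1) to each $\psi_\lambda$ and take the supremum over $\lambda$. This gives the asserted equality. Because (1) has a maximum on its right-hand side, it also gives the equivalence of attainment. □

*Proof of Lemma 2* The empty flag is both a recession flag of $K$ and a descent flag of $f$. Choose a flag $\mathbf d=(d_1,\dots,d_k)$ of maximal length with these two properties.

Let $(a,\beta)\in K\setminus K^{\mathbf d}$, and let $j$ be the first index with $\langle d_j,a\rangle\ne0$. By (3),

$$\inf(f+\langle\cdot,a\rangle)=\inf(f^{(j-1)}+\langle\cdot,a\rangle).$$

The right-hand side is $-\infty$, because $\langle d_j,a\rangle<0$ and $d_j$ is a direction of recession of $f^{(j-1)}$. For $(a,\beta)\in K^{\mathbf d}$, formula (3) gives $\inf(f+\langle\cdot,a\rangle)=\inf(f_{\mathbf d}+\langle\cdot,a\rangle)$. Hence

$$v:=v(f,K)=v(f_{\mathbf d},K^{\mathbf d})\le\inf_{\operatorname{Sol}K^{\mathbf d}}f_{\mathbf d}<+\infty. \tag{10}$$

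If $f_{\mathbf d}\equiv-\infty$, any $\bar x\in\operatorname{Sol}K^{\mathbf d}$ will do. Assume therefore that $f_{\mathbf d}$ is real-valued.

Let $E=\{d_1,\dots,d_k\}^\perp$. No unit vector $e\in E$ is a common direction of recession of $f_{\mathbf d}$ and the functions $\langle\cdot,a\rangle-\beta$, $(a,\beta)\in K^{\mathbf d}$. Otherwise $(d_1,\dots,d_k,e)$ would contradict maximality. For real $\alpha\ge v$, put

$$A_\alpha=\{x\in E\cap\operatorname{Sol}K^{\mathbf d}\mid f_{\mathbf d}(x)\le\alpha\}.$$

Suppose that $A_\alpha$ is empty. Since $K^{\mathbf d}$ is a convex cone, Theorem 1 yields $\mu\ge0$, $(a,\beta)\in K^{\mathbf d}$ and $\varepsilon>0$ such that

$$\mu(f_{\mathbf d}(x)-\alpha)+\langle x,a\rangle-\beta\ge\varepsilon\quad\text{for all }x\in E.$$

The left-hand side is invariant under translations in $E^\perp$, so the inequality holds on $\mathbb R^n$. Evaluating it at a point of $\operatorname{Sol}K$ shows that $\mu>0$. Dividing by $\mu$ gives $v\ge\alpha+\varepsilon/\mu$, a contradiction.

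Thus the nested closed convex sets $A_\alpha$ are nonempty. They have no direction of recession, so they are compact and have a common point $\bar x$. Then $f_{\mathbf d}(\bar x)\le v$, and (10) completes the proof. □

*Proof of Lemma 3* Fix $0<\varepsilon<1$, and let $V=\{-\varepsilon,\varepsilon\}^n$. We prove by induction on $j$ that, for all $x$,

$$\rho^{(j)}(x)<\varepsilon\quad\Longrightarrow\quad\inf_Sf\le\max_{w\in V}f^{(j)}(x+w). \tag{11}$$

For $j=0$, the cube $x+[-\varepsilon,\varepsilon]^n$ meets $S$, and the convex function $f$ attains its maximum over this cube at a vertex.

Let $j\ge1$ and $\rho^{(j)}(x)<\varepsilon$. There are $t_\nu\to\infty$ with $\rho^{(j-1)}(x+t_\nu d_j)<\varepsilon$. The induction hypothesis gives

$$\inf_Sf\le\max_{w\in V}f^{(j-1)}(x+w+t_\nu d_j).$$

Since $\mathbf d$ is a descent flag, each of the finitely many terms on the right converges to $f^{(j)}(x+w)$. This proves (11).

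Now take $j=k$ and $x=\bar x$, and let $\varepsilon\to0$. The conclusion follows because $f_{\mathbf d}$ is either continuous or identically $-\infty$. □

*Proof of Lemma 4* Each $\rho^{(j)}$ takes values in $[0,1]$ and is Lipschitz with constant $1$. Starting from $C_k=\{\bar x\}$, we construct nonempty convex sets $C_k,\dots,C_0$ with $\inf_{C_j}\rho^{(j)}>0$. For $j=k$ this inequality holds because $\bar x\notin S_{\mathbf d}$.

Suppose that $j\ge1$ and $\rho^{(j)}\ge3\varepsilon>0$ on $C_j$. For each integer $N\ge1$, choose a finite $\varepsilon$-net contained in the bounded set $\{c\in C_j\mid|c|\le N\}$. There is $\tau_N\ge0$ such that $\rho^{(j-1)}(c+td_j)\ge2\varepsilon$ for all $c$ in the net and all $t\ge\tau_N$. The Lipschitz property then gives

$$\rho^{(j-1)}(c+td_j)\ge\varepsilon\quad\text{whenever }c\in C_j,\ |c|\le N,\ t\ge\tau_N.$$

Define

$$\theta(c)=\sum_{N=1}^\infty\tau_N\max\{0,|c|-N+2\},\qquad C_{j-1}=\{c+td_j\mid c\in C_j,\ t\ge\theta(c)\}.$$

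The sum is locally finite, so $\theta$ is real-valued and convex. Hence $C_{j-1}$ is nonempty and convex. If $N-1\le|c|\le N$, then $\theta(c)\ge\tau_N$. Therefore $\rho^{(j-1)}\ge\varepsilon$ on $C_{j-1}$, which completes the construction.

The set $C=C_0$ has positive distance from $S$. Let $(a,\beta)\in K$. If $(a,\beta)\in K^{\mathbf d}$, then $\langle\cdot,a\rangle$ is constant on $C$, with value $\langle\bar x,a\rangle\le\beta$. Otherwise, let $j$ be the first index with $\langle d_j,a\rangle\ne0$. This number is negative, so $\langle\cdot,a\rangle$ is unbounded below on $C_{j-1}$. Since $a$ is orthogonal to $d_1,\dots,d_{j-1}$, this function takes the same set of values on $C$ as on $C_{j-1}$. In both cases $\inf_{x\in C}\langle x,a\rangle\le\beta$. □
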